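# Gradient Descent on GELU and SiLU Residual Networks Grows the Margin at Any Real Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025) proved that, once a strong separability condition is met, gradient descent (GD) on a near-$M$-homogeneous network makes the margin grow like the $M$-th power of the parameter norm. We show that without this condition, $M$ cannot be replaced by any exponent determined by the architecture. We consider bias-free GELU and SiLU residual networks with a scalar residual stream, at least two blocks of arbitrary widths, and a head of depth $k$, trained on positive inputs labeled by a threshold. From an open set of initializations, the risk tends to zero and the margin grows with exponent $k+1-\beta^{-p}$. Here $\beta$ is the ratio of the two inputs adjacent to the threshold, and $p$ is the decay index of the activation's tail. We draw three conclusions. First, every non-integer real number above one occurs as an exponent. Second, the exact, tanh, and sigmoid forms of GELU have different exponents and different limiting directions, and for SiLU no power of the norm normalizes the margin. Finally, the decision boundary converges to a training point. The results hold for gradient flow and for GD with any fixed stepsize.

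## 1 Introduction

The late phase of training with exponential loss is usually described by one integer. If the network is $M$-homogeneous and the empirical risk falls below $1/n$, then the parameter norm grows like $(\log t)^{1/M}$ and the margin grows like the $M$-th power of the norm. The parameters converge in direction to a Karush–Kuhn–Tucker (KKT) point of a margin maximization problem (Lyu & Li, 2020; Ji & Telgarsky, 2020).

Cai et al. (2025) extended this description to *near-$M$-homogeneous* networks, a class that admits residual connections and activations such as GELU and SiLU. In exchange, they require *strong separability*: the risk must fall below a threshold of the form $\exp(-C\|\theta\|^{M-1})$. This is possible only if the top-order part of the network, its *homogenization*, separates the data.

A network can fit data that its homogenization cannot. One may hope that the same theory then holds with $M$ replaced by a smaller effective order, obtained by counting the layers that remain in use. A recent result of this kind for polynomial models assumes that the effective order is an integer (Katzhendler et al., 2026). We show that the hope fails for networks that combine residual connections with GELU or SiLU.

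**Contributions.** We determine the asymptotic behavior of gradient flow (GF), on an open set of initializations, for a family of residual networks of arbitrary depth and block widths.

1. The margin grows with order $\alpha=k+1-\beta^{-p}$. For a fixed network, $\alpha$ sweeps the interval $(k,k+1)$ as one training input moves. For SiLU there is an additional logarithmic factor, so every normalized margin of the usual form tends to zero or to infinity.
2. The order and the limiting direction depend on the far tail of the activation, which the homogenization does not see. On the dataset $\{(1,-1),(2,+1)\}$, the sigmoid, exact, and tanh forms of GELU give orders $3/2$, $7/4$, and $15/8$.
3. The distance from a training point to the decision boundary tends to zero, although the risk vanishes.

We also show that in a five-parameter model no parameter choice improves on this growth, and we extend the results to GD with an arbitrary fixed stepsize.

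**Notation.** We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constants $c,C>0$ may change from line to line. The norm is Euclidean, $\rho_t:=\|\theta_t\|$, and $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density.

### 1.1 Related Works

**Homogeneous Networks.** Soudry et al. (2018) identified the max-margin bias of linear models. Lyu & Li (2020) derived the monotonicity of a normalized margin from Euler's identity, and Ji & Telgarsky (2020) proved directional convergence for definable networks. Our proof adapts the monotonicity argument of Lyu & Li.

**Non-homogeneous Networks.** Nacson et al. (2019) studied sums of homogeneous models. Kunin et al. (2023) treated quasi-homogeneous models, which have an exact scaling symmetry with different rates for different parameters. We borrow their idea of differentiating along a non-radial vector field. Our field is nonlinear, depends on the data, and is not a symmetry. Cai et al. (2024) handled near-$1$-homogeneous networks, and Cai et al. (2025) handled all integer orders. Do et al. (2026) proved that every gradient trajectory of a definable $C^1$ function converges in direction. Their theorem needs no separability, but it identifies neither the direction nor the growth of the margin.

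The closest work is that of Katzhendler et al. (2026) on polynomial predictors. They show that strong separability can fail and that the effective degree can depend on the initialization, and they prove a KKT theorem assuming integer effective degrees. They note that fractional degrees are possible and leave them for future work. To our knowledge, no earlier example has an irrational order, an order that varies continuously with the data, or an order set by the tail of the activation.

## 2 Preliminaries

**Gradient Flow.** Given data $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, let
$$
\bar f_i(\theta):=y_if(\theta;x_i),\qquad \bar f_{\min}:=\min_i\bar f_i,\qquad \mathcal L:=\frac1n\sum_{i=1}^ne^{-\bar f_i},\qquad F:=\log\frac1{n\mathcal L}.
$$
Then $F\le \bar f_{\min}\le F+\log n$. A gradient flow is a locally absolutely continuous curve with
$$
\dot\theta_t\in-\partial\mathcal L(\theta_t)=\mathcal L(\theta_t)\,\partial F(\theta_t)\quad\text{for almost every }t\ge0, \tag{GF}
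$$
where $\partial$ is the Clarke subdifferential. Every $G\in\partial F$ has the form $G=\sum_iq_iG_i$, with $G_i\in\partial\bar f_i$ and $q_i=e^{F-\bar f_i}$ (Clarke, 1990). The weights $q_i$ sum to one.

**Definable Functions.** We use three facts about functions definable in an o-minimal structure.

- Definability is preserved by composition, inversion, and differentiation, and a definable function of one variable is eventually monotone (van den Dries, 1998).
- If $F$ is locally Lipschitz and definable, then along any locally absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}F(\theta_t)=\langle G,\dot\theta_t\rangle$ for all $G\in\partial F(\theta_t)$ (Davis et al., 2020; Ji & Telgarsky, 2020, Lemma B.9).
- There is an o-minimal structure in which $\exp$ and $\Phi$ are both definable (Speissegger, 1999).

**Near-Homogeneity and Strong Separability.** Cai et al. (2025) call $f$ near-$M$-homogeneous if $|f|\lesssim1+\|\theta\|^M$ and every subgradient $h$ satisfies $\|h\|+|\langle h,\theta\rangle-Mf|\lesssim1+\|\theta\|^{M-1}$. The homogenization $f_{\mathsf H}(\theta;x):=\lim_{r\to\infty}r^{-M}f(r\theta;x)$ then exists, and $|f-f_{\mathsf H}|\le\mathsf p_a(\|\theta\|)$ for a polynomial $\mathsf p_a$ of degree at most $M-1$.

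Strong separability asks that $\mathcal L(\theta_s)<e^{-\mathsf p_a(\rho_s)}/n$ at some time $s$. Under this condition, they prove for definable networks that $\bar f_{\min}(\theta_t)/\rho_t^M$ has a positive limit and that
$$
\rho_t\asymp(\log t)^{1/M},\qquad \mathcal L(\theta_t)\asymp\frac1{t(\log t)^{2-2/M}}. \tag{1}
$$

**Definition 1 (Order of a trajectory).** A trajectory has *order* $\alpha$ if $\rho_t\to\infty$ and $\log\bar f_{\min}(\theta_t)/\log\rho_t\to\alpha$.

Strong separability thus forces order $M$. We ask which orders occur under the weak condition $\mathcal L<1/n$.

## 3 Implicit Bias of Gradient Flow

Our first assumption describes the activation. Section 4 verifies it for GELU and SiLU.

**Assumption 1 (Self-gated activation with tail index $p$).** Let $\sigma(z)=zg(z)$, where $g:\mathbb R\to(0,1)$ is increasing, $C^2$, and definable in an o-minimal structure containing $\exp$. Assume that $g(z)+g(-z)=1$ and that $\sigma''$ is bounded. For $v>0$ put
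$$
\psi(v):=-\sigma(-v),\qquad S(v):=-\log\psi(v).
$$
Assume that $S'(v)/v^{p-1}$ has a limit in $(0,\infty)$ as $v\to\infty$, for some $p>0$.

It follows that $\sigma(z)=\mathrm{ReLU}(z)-\psi(|z|)$ for $z\neq0$, that $S(v)\asymp v^p$ for large $v$, and that $\psi$ and $\psi'$ decay faster than any power. Also, $\sigma(z)\ge z/2$ and $\sigma'(z)>0$ for $z\ge0$.

**The Network.** Fix $K\ge2$ residual blocks with arbitrary widths $m,m_2,\dots,m_K\ge1$. For $x\in\mathbb R$, let
$$
h_1=x+\sum_{j=1}^mu_j\,\sigma(-v_jx),\qquad h_\ell=h_{\ell-1}+\sum_{j=1}^{m_\ell}r_{\ell j}\,\sigma(w_{\ell j}h_{\ell-1})\quad(2\le \ell\le K),\qquad f(\theta;x)=T(\xi;h_K). \tag{2}
$$
The minus sign in the first block is only a convention. The head $T(\xi;\cdot)$ is a bias-free network of depth $k\ge1$. It is either linear, or a ReLU network with hidden widths at least two. The basic case is $k=1$, where $T(\xi;h)=\xi h$. In the blocks $\ell\ge2$ we also allow ReLU in place of $\sigma$. All of $\theta=(\xi,u,v,r,w)$ is trained.

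**Assumption 2 (Threshold data).** All inputs are positive, both labels occur, and
$$
x_-:=\max\{x_i:y_i=-1\}\;<\;x_+:=\min\{x_i:y_i=+1\}.
$$

By the composition rules of Cai et al. (2025, Section 4), the network (2) is near-$M$-homogeneous with $M=k+2K$. Its homogenization is obtained by deleting the skip connections and replacing $\sigma$ by ReLU. That function has the same sign at every $x>0$, so strong separability never holds for these data.

**The Growth Function.** Define
$$
\beta:=x_+/x_-,\qquad\lambda:=1-\beta^{-p}\in(0,1),\qquad\alpha:=k+\lambda.
$$
For large $v$, the function $Z(v):=x_+/\psi(x_+v)$ increases to infinity. We define $H$ and $\Gamma$ at large arguments by
$$
H(Z(v)):=Z(v)\,\psi(x_-v),\qquad\Gamma(R):=R^kH(R). \tag{3}
$$
Lemma B.1 shows that $\Gamma(R)=R^{\alpha+o(1)}$.

To see where $H$ comes from, consider a first block with one neuron, $x\mapsto x-u\psi(vx)$. Its output is positive at $x_+$ exactly when $u<Z(v)$. Later blocks with positive weights can amplify this positive output, but they leave large negative outputs almost unchanged. The margin is therefore limited by $u\psi(vx_-)$, and $H(u)$ is the supremum of this quantity subject to $u<Z(v)$.

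**Margin Growth.** Our first theorem shows that $\Gamma$ plays the role of $R^M$. Both theorems of this section are proved in Appendix B.

**Theorem 3.1 (Margin growth and risk convergence).** *Suppose that Assumptions 1 and 2 hold. There is a nonempty open set $U$ such that every solution of (GF) with $\theta_0\in U$ has the following properties.*

- *The risk stays below $1/n$, the norm diverges, and $\bar f_{\min}(\theta_t)/\Gamma(\rho_t)$ converges to a limit in $(0,\infty)$. In particular, the trajectory has order $\alpha=k+1-\beta^{-p}$.*
- *As $t\to\infty$,*
$$
\Gamma(\rho_t)\asymp\log t\qquad\text{and}\qquad0<\limsup_{t\to\infty}\frac{t(\log t)^2}{\rho_t^2}\,\mathcal L(\theta_t)<\infty .
$$

When $\Gamma(R)\asymp R^\alpha$, these are the rates (1) with the real number $\alpha$ in place of $M$, except that the lower bound on the risk is asserted only along a sequence of times. Since $U$ is open, it has positive probability under any nondegenerate Gaussian initialization.

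**Limiting Direction.** The tail index also enters the implicit bias itself.

**Theorem 3.2 (Limiting direction and decision boundary).** *In the setting of Theorem 3.1,*
$$
\frac{\|\xi_t\|^2}{\rho_t^2}\to\frac k\alpha,\qquad\frac{\|u_t\|^2}{\rho_t^2}\to\frac\lambda\alpha,\qquad\frac{\|(v_t,r_t,w_t)\|}{\rho_t}\to0.
$$
*Moreover, there is a constant $C$ such that for all large $t$,*
$$
f(\theta_t;x_+)>0>f\Big(\theta_t;\,x_+-\frac C{\log\log t}\Big).
$$

Thus every limiting direction maximizes $\|\xi\|^k\|u\|^\lambda$ on the unit sphere, and the homogenization vanishes there. The second statement has no counterpart at order $M$. The network is $O(\rho^M)$-Lipschitz in $x$, so a margin comparable to $\rho^M$ would keep the decision boundary a fixed distance from the data.

## 4 Tail Condition

We now apply the theorems to specific activations. The proofs are in Appendix C.

**Example 4.1.** *Assumption 1 holds for SiLU (Elfwing et al., 2018) and for the three forms of GELU given by Hendrycks & Gimpel (2016), with the following values.*

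| Activation | Gate $g(z)$ | $p$ | $\Gamma(R)$, up to constants |
|---|---|---|---|
| SiLU; sigmoid GELU | $1/(1+e^{-bz})$, with $b=1$; $b=1.702$ | $1$ | $R^\alpha(\log R)^\lambda$ |
| Exact GELU | $\Phi(z)$ | $2$ | $R^\alpha$ |
| Tanh GELU | $\frac12+\frac12\tanh\big(\sqrt{2/\pi}\,(z+0.044715z^3)\big)$ | $3$ | $R^\alpha e^{-\Theta((\log R)^{1/3})}$ |

For instance, take $k=1$ and the data $\{(1,-1),(2,+1)\}$. The three rows have orders $3/2$, $7/4$, and $15/8$. In the limit, the head carries $2/3$, $4/7$, and $8/15$ of the squared norm, respectively.

In the first and last rows, $\bar f_{\min}(\theta_t)/\rho_t^a$ tends to $0$ or $\infty$ for *every* real $a$. This limits how far strong separability can be relaxed. Take SiLU, $K=2$, and $\beta>1/\epsilon$. Then $\mathcal L(\theta_t)\le\exp(-\rho_t^{M-3-\epsilon})$ for all large $t$, yet the margin theorem of Cai et al. (2025) fails whatever exponent is substituted for $M$.

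**Corollary 4.2 (Every order occurs).** *Fix any activation in Example 4.1 and any non-integer $\alpha>1$. There are a network (2) with a linear head of depth $\lfloor\alpha\rfloor$ and a two-point dataset for which GF has order $\alpha$ on an open set of initializations.*

The restriction $\alpha>1$ is necessary. If the last layer is linear and $\mathcal L<1/n$, the argument of Lyu & Li (2020) applied to that layer gives order at least one (Appendix C). Integer orders occur for homogeneous networks. The possible orders under weak separability, for networks with a linear last layer, therefore form exactly the half-line $[1,\infty)$.

The order is also unstable under small changes of the activation.

**Corollary 4.3 (Discontinuity in the activation).** *Fix the architecture (2) and a dataset satisfying Assumption 2. For every $\alpha\in(k,k+1)$ and $\epsilon>0$, there is an activation satisfying Assumption 1, uniformly within $\epsilon$ of exact GELU, for which GF has order $\alpha$ on an open set of initializations.*

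Finally, the growth function need not be the result of a poor basin of attraction.

**Proposition 4.4 (Optimal margin).** *Suppose that Assumptions 1 and 2 hold, that $K=2$ and $m=m_2=1$, and that the second block uses ReLU. Then $\max_{\|\theta\|\le R}\bar f_{\min}(\theta)\asymp\Gamma(R)$ as $R\to\infty$.*

For $k=1$ this model has five parameters, and the trajectories of Theorem 3.1 attain its optimal margin up to a constant factor.

## 5 Implicit Bias of Gradient Descent

We now consider the iteration
$$
\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t). \tag{GD}
$$

**Theorem 5.1 (Margin growth and limiting direction for GD).** *Suppose that Assumptions 1 and 2 hold, that every block uses $\sigma$, and that the head is linear. For every $\eta>0$, there is a nonempty open set of initializations from which (GD) satisfies all conclusions of Theorems 3.1 and 3.2, with $\eta t$ in place of $t$ in the rates.*

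Hence Corollaries 4.2 and 4.3 also hold for GD with a linear head. The proof is in Appendix D.

## 6 Conclusion

Under strong separability, the architecture fixes the order of the margin. Without it, the order can be any real number above one, and it can depend on the positions of the data and on the far tail of the activation. Any extension of the near-homogeneous theory to weak separability must therefore use information that the homogenization discards.

Our networks have a scalar residual stream and no biases, and our open sets consist of parameters of large norm. We do not know whether the same behavior occurs for wide residual streams, or with high probability from small random initialization.

## A Proof Overview

We measure progress by $R$, the length of the trajectory plus an upper bound on its initial norm, so that $\|\theta\|\le R$.

**Margin Growth.** We define a region of *admissible* parameters and prove two estimates there. The first is the upper bound $F\lesssim\Gamma(R)$, whose constant is strictly smaller where some first-block neuron is about to become negligible (Lemma B.3). The second replaces Euler's identity. We increase each $u_j$ and move $v_j$ so that the output of the first block at $x_+$ stays fixed. This gives $\|\nabla F\|\ge F\,\Gamma'(R)/\Gamma(R)$, up to an integrable error (Lemma B.4). Hence $F/\Gamma(R)$ is nearly increasing, and a trajectory that starts near the best constant cannot leave the region (Lemma B.5).

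**Limiting Direction.** Since $F/\Gamma(R)$ is bounded, the second estimate must be asymptotically tight. Its equality case identifies the limiting direction.

We prove everything for a class of curves that contains both GF and the linear interpolation of GD.

## B Proofs for Section 3

Write $h(x)$ for the output of the first block, and $s$ for the composition of blocks $2,\dots,K$. The head satisfies $T(\xi;h)=A_+(\xi)h$ for $h\ge0$ and $T(\xi;h)=A_-(\xi)h$ for $h\le0$. The functions $A_\pm$ are locally Lipschitz, semialgebraic, and $k$-homogeneous, and they are both positive at some point.

### B.1 Preliminary Results

Put $\omega:=(1+\lambda)/2$ and $\nu(v):=1/(x_+S'(x_+v))$. By Assumption 1, we can fix $v_0>0$ such that $S'>0$ on $[v_0\min_ix_i,\infty)$ and, for all $v\ge v_0$,
$$
\nu(v)\le\omega v,\qquad xS'(xv)<x'S'(x'v)\quad\text{for any two training inputs }x<x'. \tag{4}
$$

**Lemma B.1 (The growth function).** *Let $E(z):=zH'(z)/H(z)$ for $z\ge Z(v_0)$. Then $0<E<1$ and $E(z)\to\lambda$. Consequently $H(R)=R^{\lambda+o(1)}$, and $H(\tau R)/H(R)\to\tau^\lambda$ uniformly for $\tau$ in compact subsets of $(0,\infty)$. Moreover, for fixed $\kappa\in(0,1)$, the function*
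$$
\varepsilon(R):=\sup_{\kappa R\le z\le R/\kappa}|E(z)-E(R)|
$$
*tends to zero and satisfies $\int^\infty\varepsilon(R)\,dR/R<\infty$.*

*Proof.* We have $\log Z(v)=\log x_++S(x_+v)$ and $\log H(Z(v))=\log Z(v)-S(x_-v)$. Differentiating gives
$$
E(Z(v))=1-x_-S'(x_-v)\,\nu(v). \tag{5}
$$
This lies in $(0,1)$ by (4), and it tends to $1-\beta^{-p}$ by Assumption 1. The claims about $H$ follow by integrating $E(z)/z$.

The function $E$ is definable, hence eventually monotone. For large $R$, therefore, $\varepsilon(R)\le|E(R/\kappa)-E(\kappa R)|$, and this difference has constant sign. Finally,
$$
\int_{R_1}^{R_2}\big(E(R/\kappa)-E(\kappa R)\big)\frac{dR}R=\int_{\kappa R_2}^{R_2/\kappa}E(z)\frac{dz}z-\int_{\kappa R_1}^{R_1/\kappa}E(z)\frac{dz}z
$$
is bounded in absolute value by $2\log(1/\kappa)$. ∎

**Lemma B.2 (The later blocks).** *Suppose that all $r_{\ell j}$ and $w_{\ell j}$ lie in $[1,R]$.*

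*(a) For $h>0$, we have $s(h)\ge h$ and $s'(h)\ge1$. All partial derivatives of $s(h)$ in $r$ and $w$ are nonnegative, and $\langle\nabla_rs(h),r\rangle\ge s(h)-h$.*

*(b) For $h<0$, we have $s(h)\le h$. For $h\le-R^{\lambda/2}$ and every fixed $N$, the quantities $s(h)-h$, $s'(h)-1$, and $\nabla_{(r,w)}s(h)$ are $O(R^{-N})$ as $R\to\infty$.*

*Proof.* On positive inputs, $\sigma$ and $\sigma'$ are nonnegative. So each block increases its input, has derivative at least one, and is nondecreasing in its parameters. By the chain rule, block $\ell$ contributes at least $h_\ell-h_{\ell-1}$ to $\langle\nabla_rs,r\rangle$. Summing over $\ell$ proves (a).

On negative inputs $\sigma\le0$, so each block decreases its input. If $h\le-R^{\lambda/2}$, every preactivation $z$ is therefore at most $-R^{\lambda/2}$. Then $\sigma(z)$, $\sigma'(z)$, and $z\sigma'(z)$ are smaller than any power of $1/R$, while all weights lie in $[1,R]$. The chain rule gives (b). The same arguments apply to ReLU. ∎

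### B.2 Admissible Parameters

Define
$$
\bar A:=\sup\{A_-(\xi):\|\xi\|=1,\ A_+(\xi)>0\},\qquad\Lambda:=\max_{a,b\ge0,\ a^2+b^2\le1}a^kb^\lambda=\Big(\frac k\alpha\Big)^{k/2}\Big(\frac\lambda\alpha\Big)^{\lambda/2},
$$
and let $\mu:=\bar A\Lambda m^{\lambda/2}\in(0,\infty)$. Fix $0<\kappa\le\frac14\sqrt{\lambda/(\alpha m)}$ so small that
$$
\mu_1:=\bar A\Lambda(m-1)^{\lambda/2}+\bar A\kappa^{\min(\lambda,1-\lambda)}<\mu .
$$
Then fix $\mu_2$ and $\mu_3$ with $\mu_1<\mu_2<\mu_3<\mu$. We call $\theta$ *$R$-admissible* if $\|\theta\|\le R$ and the following hold for all indices.

- **(C1)** $F(\theta)\ge\mu_2\Gamma(R)$.
- **(C2)** $r_{\ell j}\ge1$ and $w_{\ell j}\ge1$.
- **(C3)** $u_j\ge\kappa R$, $v_j\ge v_0$, and $z_j:=Z(v_j)\le R/\kappa$.
- **(C4)** $h(x_+)\ge0$, $A_+(\xi)\ge0$, and $A_-(\xi)\ge0$.

Throughout, $R$ is large, and asymptotic notation is uniform over $R$-admissible parameters. In particular, (C1) implies $F\ge R$.

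Let $\pi_j:=u_j/z_j$. Since $h(x_+)=x_+(1-\sum_j\pi_j)$, conditions (C3) and (C4) give
$$
\sum_j\pi_j\le1,\qquad\kappa R\le u_j\le z_j\le R/\kappa,\qquad\pi_j\ge\kappa^2. \tag{6}
$$
By (3) and Lemma B.1,
$$
x_--h(x_-)=\sum_j\pi_jH(z_j)=(1+o(1))\,H(R)\sum_j\pi_j^{1-\lambda}(u_j/R)^\lambda\asymp H(R). \tag{7}
$$
By the choice of $v_0$, the function $h$ is increasing on $[\min_ix_i,\infty)$. Hence $h(x_i)\ge h(x_+)$ for positive samples, and $h(x_i)\le h(x_-)\le-R^{\lambda/2}$ for negative samples.

**Lemma B.3 (Upper bound and barrier).** *For large $R$, every $R$-admissible $\theta$ satisfies $F(\theta)\le(\mu+o(1))\Gamma(R)$, and all inequalities in (C3) and (C4) are strict.*

*Proof.* If an inequality in (C4) were an equality, then $f$ would vanish at $x_+$ or $x_-$. This contradicts $\bar f_{\min}\ge F>0$. Also $v_j>v_0$, because $z_j\ge\kappa R>Z(v_0)$.

The margin at $x_-$ is $A_-(\xi)|s(h(x_-))|$. By Lemma B.2(b) and (7),
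$$
\frac{F}{\Gamma(R)}\le(1+o(1))\,\bar A\Big(\frac{\|\xi\|}R\Big)^k\sum_j\pi_j^{1-\lambda}\Big(\frac{u_j}R\Big)^\lambda .
$$
For any set $J$ of neurons, Hölder's inequality and (6) give
$$
\sum_{j\in J}\pi_j^{1-\lambda}\Big(\frac{u_j}R\Big)^\lambda\le\Big(\sum_{j\in J}\frac{u_j}R\Big)^\lambda\le|J|^{\lambda/2}\Big(\frac{\|u\|}R\Big)^\lambda .
$$
Taking all neurons proves the upper bound.

If $u_j=\kappa R$, the $j$-th term is at most $\kappa^\lambda$. If $z_j=R/\kappa$, then $\pi_j\le\kappa$, and the $j$-th term is at most $\kappa^{1-\lambda}$. In either case, applying the last display to the other $m-1$ neurons gives $F/\Gamma(R)\le\mu_1+o(1)$. This contradicts (C1). ∎

### B.3 A Substitute for Euler's Identity

**Lemma B.4 (Gradient lower bound).** *Let $R$ be large, let $\theta$ be $R$-admissible, and let $G\in\partial F(\theta)$. Put*
$$
E_R:=E(R)-\varepsilon(R)-\frac1R,\qquad a:=\frac{\|\xi\|}R,\qquad b:=\frac{\sqrt{\|u\|^2+\omega^2\|v\|^2+\omega^2\|r\|^2}}R .
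$$
*Then*
$$
\frac{R\|G\|}F\ge\sqrt{\frac{k^2}{a^2}+\frac{E_R^2}{b^2}}\ge k+E_R. \tag{8}
$$
*Moreover, each coordinate of $G$ corresponding to some $r_{\ell j}$ or $w_{\ell j}$ is at least $-R^{-2}$.*

*Proof.* Near $\theta$, we have $\bar f_i=A_{y_i}(\xi)\,|s(h(x_i))|$. The second factor is $C^1$ there and does not depend on $\xi$. Euler's identity for $A_\pm$ therefore gives
$$
\langle G_\xi,\xi\rangle=k\sum_iq_i\bar f_i\ge kF, \tag{9}
$$
where $G_\xi$ is the $\xi$-component of $G$.

Let $V$ be the vector with entry $u_j$ in coordinate $u_j$, entry $\nu(v_j)$ in coordinate $v_j$, entry $\omega r_{\ell j}$ in coordinate $r_{\ell j}$, and zeros elsewhere. By (4), $\|V\|\le bR$. The derivative of $h(x)$ along $V$ is
$$
D_Vh(x)=-\sum_ju_j\psi(v_jx)\big[1-xS'(xv_j)\,\nu(v_j)\big]. \tag{10}
$$

*Positive samples.* By (4), each bracket in (10) is nonpositive, so $D_Vh(x_i)\ge0$. Lemma B.2(a) and $h(x_i)\le x_i$ give
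$$
D_V\bar f_i\ge\omega A_+(\xi)\big(s(h(x_i))-h(x_i)\big)\ge\omega\bar f_i-CR^k.
$$
Since $\bar f_i\ge\mu_2R^kH(R)$ and $\omega>\lambda$, the right-hand side is at least $E_R\bar f_i$ for large $R$.

*Negative samples.* By (4), (5), and (6), each bracket in (10) lies between $E(z_j)\ge E(R)-\varepsilon(R)$ and $1$. Since $|h(x_i)|\le\sum_ju_j\psi(v_jx_i)\le CR$, we obtain
$$
\big(E(R)-\varepsilon(R)\big)|h(x_i)|\le D_V|h(x_i)|\le CR.
$$
Lemma B.2(b), with $N$ large, now gives
$$
D_V\bar f_i\ge\big(E(R)-\varepsilon(R)\big)\bar f_i-R^{-1}\ge E_R\bar f_i .
$$

Averaging with the weights $q_i$ yields $\langle G,V\rangle\ge E_RF$. The vector $V$ has no $\xi$-component, so this and (9) give the first inequality in (8). The second follows from the Cauchy–Schwarz inequality and $a^2+b^2\le1$.

For the last claim, positive samples contribute nonnegative amounts to these coordinates by Lemma B.2(a). Negative samples contribute $O(R^{k-N})$ for every $N$ by Lemma B.2(b). ∎

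### B.4 Invariance

Let $(\theta_t)_{t\ge0}$ be a locally absolutely continuous curve, and let $R(t)$ be $R_0$ plus its length on $[0,t]$. We call it an *ascent curve* if the following holds on every interval $[0,T]$ throughout which $\theta_t$ is $R(t)$-admissible. For almost every $t$, there is $G\in\partial F(\theta_t)$ with
$$
\frac12\mathcal L\|G\|\le\|\dot\theta\|\le2\mathcal L\|G\|,\qquad\bigg\|\frac{\dot\theta}{\|\dot\theta\|}-\frac G{\|G\|}\bigg\|\le\frac1{R^2},\qquad\frac{dF}{dt}=\langle G,\dot\theta\rangle. \tag{11}
$$
Here $G\ne0$ by Lemma B.4. Every solution of (GF) is an ascent curve.

On such an interval, the speed is bounded above and away from zero, so we may use $R$ as the parameter. By (11),
$$
(1-R^{-2})\|G\|\le\frac{dF}{dR}\le\|G\|. \tag{12}
$$

Let $U(R_0)$ be the open set of $\theta$ such that $\|\theta\|<R_0$, $F(\theta)>\mu_3\Gamma(R_0)$, all $r_{\ell j},w_{\ell j}>2$, and (C3) and (C4) hold strictly with $R=R_0$.

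**Lemma B.5 (Invariance and near monotonicity).** *For all large $R_0$, the set $U(R_0)$ is nonempty. Along every ascent curve starting in $U(R_0)$, the point $\theta_t$ is $R(t)$-admissible for all $t$. Moreover, $R(t)\to\infty$, and $F/\Gamma(R)$ converges to a limit in $[\mu_2,\mu]$.*

*Proof.* **Step 1: the set is nonempty.** Choose a unit vector $\xi_0$ with $A_+(\xi_0)>0$, and choose $\delta\in(0,\frac12)$, such that $(1-\delta)^{k+1}A_-(\xi_0)\mu/\bar A>\mu_3$. Set
$$
\xi=(1-\delta)\sqrt{\tfrac k\alpha}\,R_0\,\xi_0,\qquad u_j=(1-\delta)\sqrt{\tfrac\lambda{\alpha m}}\,R_0,\qquad Z(v_j)=\sqrt{\tfrac{\lambda m}\alpha}\,R_0 .
$$
Set every $r_{\ell j}$ and $w_{\ell j}$ equal to $\delta'R_0$, where $\delta'>0$ is fixed so that $\|(r,w)\|^2\le\delta R_0^2$.

Since $v_j\asymp(\log R_0)^{1/p}$, we have $\|\theta\|^2\le(1-\delta+\delta^2+o(1))R_0^2<R_0^2$. Also $\pi_j=(1-\delta)/m$ and $h(x_+)=\delta x_+$. Thus (C3) and (C4) hold strictly.

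The second block alone makes every positive margin at least $cR_0^{k+2}$. By Lemma B.2(b) and Lemma B.1, every negative margin is at least
$$
A_-(\xi)\big((1-\delta)H(z_1)-x_-\big)=\big((1-\delta)^{k+1}A_-(\xi_0)\mu/\bar A+o(1)\big)\,\Gamma(R_0).
$$
Since $F\ge\bar f_{\min}-\log n$, we get $F>\mu_3\Gamma(R_0)$ for large $R_0$.

**Step 2: admissibility persists.** Consider an interval $[0,T]$ on which the curve is admissible. We have $R\,\Gamma'(R)/\Gamma(R)=k+E(R)$, so (8) and (12) give
$$
\frac d{dR}\log\frac F{\Gamma(R)}\ge-\frac{\varepsilon(R)+C/R}R. \tag{13}
$$
By Lemma B.1, the integral of the right-hand side over $[R_0,\infty)$ tends to zero as $R_0\to\infty$. For large $R_0$, therefore, (C1) is strict on $[0,T]$.

Next, $\|G\|\ge F/R\ge1$. By Lemma B.4 and (11), each $r_{\ell j}$ and $w_{\ell j}$ has derivative at least $-2R^{-2}$ with respect to $R$. Each of them decreases by at most $2/R_0<1$, so (C2) is strict.

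Conditions (C3) and (C4) are strict by Lemma B.3. Finally, $\|\theta_t\|\le\|\theta_0\|+R(t)-R_0<R(t)$.

All the conditions are closed, and all are strict at time $T$. By continuity, the curve is admissible for all time.

**Step 3: convergence.** If $R(t)$ were bounded, the curve would stay in a compact set. Its speed would then be at least $\frac12\mathcal L\|G\|\ge c>0$, which is a contradiction. So $R(t)\to\infty$. By (13), $\log(F/\Gamma(R))$ is the sum of a nondecreasing function and a convergent function. It is bounded above by Lemma B.3, so it converges. ∎

From now on, fix such an $R_0$, let $U:=U(R_0)$, and consider any ascent curve starting in $U$.

### B.5 Proof of Theorem 3.2

**The direction.** Put $\tau:=\log R$ and $y(\tau):=\theta/R$. Then $\|y\|\le1$. Also $dy/d\tau=d\theta/dR-y$ has norm at most $2$.

Regard $a$ and $b$ from Lemma B.4 as functions of $y$, and let $Q(y):=\sqrt{k^2/a^2+\lambda^2/b^2}\in(0,\infty]$. This function is lower semicontinuous on the unit ball. By the Cauchy–Schwarz inequality, $Q\ge\alpha$, with equality exactly when $a^2=k/\alpha$ and $b^2=\lambda/\alpha$. Since $\omega<1$, the equality set is
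$$
Y=\{\|\xi\|^2=k/\alpha,\ \|u\|^2=\lambda/\alpha,\ v=r=w=0\}.
$$

By (8) and (12), $d\log F/d\tau\ge(1-o(1))\,Q(y)$. On the other hand, Lemmas B.1 and B.5 show that the increment of $\log F$ over $[\tau,\tau+1]$ tends to $\alpha$. Therefore
$$
\int_\tau^{\tau+1}\big(Q(y(\tau'))-\alpha\big)\,d\tau'\to0 .
$$
Suppose that $\operatorname{dist}(y(\tau),Y)\ge2\delta$ for some $\delta\in(0,1)$ and arbitrarily large $\tau$. Then the distance stays at least $\delta$ on $[\tau,\tau+\delta/2]$. By compactness, $Q-\alpha$ is bounded below there by a positive constant depending only on $\delta$. This contradicts the last display.

Hence $\operatorname{dist}(y,Y)\to0$. In particular, $\rho_t/R(t)\to1$, and the three limits follow.

**The decision boundary.** Let $x=(1-\delta)x_+$ with $C_1/\log R\le\delta\le\frac12$. Since $v_j^p\asymp\log z_j\asymp\log R$, Assumption 1 gives
$$
S(x_+v_j)-S(xv_j)\ge c\,\delta\log R\ge cC_1 .
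$$
By (6), for a large enough constant $C_1$,
$$
u_j\psi(v_jx)=\pi_jx_+\,e^{S(x_+v_j)-S(xv_j)}\ge\kappa^2x_+e^{cC_1}>x_+ .
$$
Thus $h(x)<0$. Lemma B.2(b) and $A_-(\xi)>0$ give $f(\theta;x)<0$, while $f(\theta;x_+)\ge F>0$. The next subsection, which uses only the first part of this proof, shows that $\log R\asymp\log\log t$. This completes the proof. ∎

### B.6 Proof of Theorem 3.1

The first item follows from Lemma B.5, Lemma B.1, the limit $\rho_t/R(t)\to1$, and $0<F\le\bar f_{\min}\le F+\log n$.

For the rates, (11) and (12) give $dF/dt\asymp e^{-F}\|G\|^2$. Thus $F$ increases to infinity, and, using its value as the variable of integration,
$$
t\asymp\int_{F(\theta_0)}^{F}e^{F'}\|G\|^{-2}\,dF'. \tag{14}
$$
By (8) and the polynomial growth of the subgradients, $F/R\le\|G\|\le R^C\le F^C$. Substituting these bounds into (14) gives, for large $t$,
$$
e^FF^{-2C}\lesssim t\lesssim e^FR^2/F^2\le e^F .
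$$
Hence $F/\log t\to1$, and so $\Gamma(\rho_t)\asymp\log t$. The middle inequality gives $\mathcal L(\theta_t)\lesssim\rho_t^2/(t\log^2t)$.

Suppose the limit superior in the theorem were zero, that is, $t=o(e^FR^2/F^2)$. For large integers $N$, let $t_N$ and $R_N$ be the values of $t$ and $R$ at which $F=N$. By (12), the Cauchy–Schwarz inequality, and (14),
$$
R_{N+1}-R_N\lesssim\int_N^{N+1}\frac{dF'}{\|G\|}\le\Big(\int_N^{N+1}\frac{dF'}{\|G\|^2}\Big)^{1/2}\lesssim\big(e^{-N}t_{N+1}\big)^{1/2}=o\Big(\frac{R_{N+1}}N\Big).
$$
Summing $\log(R_{N+1}/R_N)=o(1/N)$ gives $\log R_N=o(\log N)$. This contradicts $N\asymp\Gamma(R_N)=R_N^{\alpha+o(1)}$. ∎

## C Proofs for Section 4

**Proof of Example 4.1.** All the gates are smooth, increasing, symmetric, and definable. In each case $\sigma''=2g'+zg''$ vanishes at infinity, so it is bounded.

For exact GELU, the Mills ratio asymptotics give
$$
S'(v)=\frac{\varphi(v)}{\Phi(-v)}-\frac1v\sim v,\qquad S(v)=\frac{v^2}2+O(1).
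$$
The other gates have the form $1/(1+e^{-P(z)})$, where $P(z)=bz$ or $P(z)=b_1z+b_3z^3$ with positive coefficients. For these,
$$
S'(v)=P'(v)g(v)-\frac1v\sim P'(v),\qquad S(v)=P(v)-\log v+o(1).
$$
This gives the values of $p$.

Now let $z=Z(v)$ and $y=x_+v\asymp(\log z)^{1/p}$. By (3),
$$
\log H(z)=\lambda\log z+\big[\beta^{-p}S(y)-S(y/\beta)\big]+O(1).
$$
For exact GELU, the bracket is $O(1)$. For $P(z)=bz$, it is $\lambda\log y+O(1)$. For the cubic $P$, it is $-b_1(\beta^{-1}-\beta^{-3})y+O(\log y)$. These are the three entries of the table. ∎

**Proof of Corollary 4.2.** Take $k=\lfloor\alpha\rfloor$ and the dataset $\{(1,-1),(\beta,+1)\}$ with $\beta=(k+1-\alpha)^{-1/p}$, and apply Theorem 3.1. ∎

**The order is at least one.** Suppose that a definable, locally Lipschitz network has a linear last layer and that $F(\theta_0)>0$. Scaling the last layer gives $\|G\|\ge F/\|\theta\|$, as in (9). Let $R$ be $\|\theta_0\|$ plus the length of the flow. Then $dF/dR=\|G\|\ge F/R$, so $F/R$ is nondecreasing. Hence $\bar f_{\min}(\theta_t)\gtrsim\rho_t$.

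**Proof of Corollary 4.3.** Choose $p>0$ with $\beta^{-p}=k+1-\alpha$. For $\delta\in(0,1]$, let
$$
g(z):=\Phi(P(z)),\qquad P(z):=z(1+\delta z^2)^{(p-2)/4}.
$$
The function $P$ is odd, smooth, and definable, and
$$
P'(z)=(1+\delta z^2)^{(p-6)/4}\big(1+\delta pz^2/2\big)>0.
$$
The second derivative $\sigma''$ is $\varphi(P(z))$ times a polynomially bounded function, so it is bounded. Also,
$$
S'(v)=P'(v)\frac{\varphi(P(v))}{\Phi(-P(v))}-\frac1v\sim\frac p2\,\delta^{(p-2)/2}\,v^{p-1}.
$$
Thus Assumption 1 holds with tail index $p$, and Theorem 3.1 gives order $\alpha$.

As $\delta\to0$, the activation converges to exact GELU uniformly on compact sets. For $z\ge1$, we have $P(z)\ge2^{-1/2}z^{\min(1,p/2)}$. So $|\sigma(z)-\mathrm{ReLU}(z)|=|z|\,\Phi(-P(|z|))$ tends to zero as $|z|\to\infty$, uniformly in $\delta$. The convergence is therefore uniform on $\mathbb R$. ∎

**Proof of Proposition 4.4.** The lower bound holds because $U(R)$ is nonempty for all large $R$.

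For the upper bound, let $\|\theta\|\le R$ and $\bar f_{\min}(\theta)>0$. The layers after the first block are positively homogeneous in their scalar input. Hence the values of
$$
h(x)=x\big(1-uv\,g(-vx)\big)
$$
at $x_-$ and $x_+$ have opposite signs, which forces $uv>0$. The second block is the identity on a half-line containing one of these two values. Therefore
$$
\bar f_{\min}(\theta)\lesssim R^k\max\{|h(x_-)|,|h(x_+)|\}.
$$

If $v<0$, then $g(-vx_\pm)\ge\frac12$. The sign change gives $uv<2$, so $|h(x_\pm)|\le x_+$.

If $v>0$, the monotonicity of $g$ gives $h(x_-)<0<h(x_+)\le x_+$. For $v\le v_0$, this implies $uv<1/g(-v_0x_+)$, so $|h(x_-)|=O(1)$. For $v>v_0$, put $z=Z(v)$. Then $u\le\min(z,R)$, and
$$
|h(x_-)|\le uH(z)/z\le H(R),
$$
because $H(z)$ is increasing and $H(z)/z$ is decreasing by Lemma B.1. ∎

## D Proofs for Section 5

**Proof of Theorem 5.1.** Interpolate the iterates linearly, placing $\theta_t$ at time $\eta t$. By Appendix B, it suffices to show that this polygon is an ascent curve when $R_0$ is large enough in terms of $\eta$.

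The function $F$ is $C^2$, and $\sigma$, $\sigma'$, and $\sigma''$ grow at most linearly. Hence there is $C$ such that, for large $R$, both $\|\nabla F\|$ and $\|\nabla^2F\|$ are at most $R^C$ on the ball of radius $R+1$. Choose $R_0$ so large that
$$
\zeta(R):=\eta e^{-R}R^{2C}\le\frac1{4(R+1)^2}\qquad\text{for all }R\ge R_0 .
$$

Suppose that $\theta_t$ is $R$-admissible with $R\ge R_0$. Then $\mathcal L(\theta_t)\le e^{-R}$, so the step $\eta\mathcal L(\theta_t)\nabla F(\theta_t)$ has length at most one. For every $\theta$ on the segment from $\theta_t$ to $\theta_{t+1}$,
$$
\|\nabla F(\theta)-\nabla F(\theta_t)\|\le\zeta(R)\,\|\nabla F(\theta_t)\|,\qquad|F(\theta)-F(\theta_t)|\le\zeta(R).
$$
The velocity on this segment is $\mathcal L(\theta_t)\nabla F(\theta_t)$. Its norm is within a factor of two of $\mathcal L(\theta)\|\nabla F(\theta)\|$. Its direction differs from that of $\nabla F(\theta)$ by at most $2\zeta(R)\le(R+1)^{-2}$, and the length parameter on the segment is at most $R+1$. Thus (11) holds with $G=\nabla F(\theta)$.

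All conclusions of Appendix B therefore apply to the polygon. The risk changes by a factor of at most two within each step, so they also hold along the iterates. ∎
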